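# False Alarms in Contention Resolution without Collision Detection: A Tight Trade-off under Constant-Fraction Jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contention resolution on a multiple-access channel with no collision detection and no global clock, where an adversary injects nodes and jams slots. A listening node learns one bit per slot, namely whether a transmission succeeded. Chen, Jiang, and Zheng [PODC '21] showed that when a small constant fraction of $t$ slots may be jammed, the best high-probability guarantee is $\Theta(\log t)$ slots per message. Their algorithm trusts every reported success. We ask how much of this guarantee survives *false alarms*. In our model true successes are always heard, but each listener independently mishears a failed slot as a success with probability at most $\epsilon$. The adversary sees the entire past and sets this probability in each slot.

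For a small constant fraction of jamming and every $\epsilon\in[0,1/2]$, we prove that the optimal number of slots per message is
$$\Theta\left(\frac{\log^2 t}{\min\{\log t,\ \log(\epsilon^{-1}\log t)\}}\right).$$
One simple algorithm attains this bound without knowing $\epsilon$. Thus the logarithmic guarantee survives only if $\epsilon$ is polynomially small in $t$. For any fixed $\epsilon>0$ the optimum is $\Theta(\log^2t/\log\log t)$, which is achievable without listening at all. For fixed $\epsilon>0$ the optimum also stays the same when the jammed fraction is reduced to about $\log\log t/(\epsilon\log^2t)$. The lower bounds allow nodes to use their local histories arbitrarily, and rest on an information-theoretic decoupling argument.

## 1 Introduction

In *contention resolution*, anonymous parties must take turns on a resource that serves one of them at a time. Medium access in Ethernet and in wireless networks is the standard example. The resource is usually modeled as a *multiple-access channel* with slotted time. *Nodes* arrive at times chosen by an adversary, each carrying one message. A slot is a *success* if exactly one node sends, and that node then leaves. Without *collision detection*, an empty slot and a collision sound the same. The adversary may also *jam* a slot, which makes it fail.

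Efficiency is measured by the number of *active* slots, those in which some node is present. Bender, Kopelowitz, Kuszmaul, and Pettie [1] showed that without jamming, $O(1)$ active slots per node suffice. Chen, Jiang, and Zheng [4] then determined the price of jamming. Suppose that in the first $t$ slots an algorithm may spend $f(t)$ active slots per node and $g(t)$ active slots per jammed slot. For sufficiently regular $g$ with $\log g(t)=O(\sqrt{\log t})$, they proved that the best possible $f(t)$ is $\Theta(\log t/\log^2g(t))$.

The algorithm of [4] asks a great deal of the channel feedback. Its analysis is content with slots that succeed with probability $t^{-0.4}$, because a single success, heard by everyone, synchronizes all nodes. A listener that makes occasional errors would hear many more false successes than true ones in such slots. Can the result of [4] be strengthened to tolerate these errors, or does it depend on near-perfect feedback?

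**Main contribution.** For constant-fraction jamming we answer this question up to constant factors at every error rate, in the adversarial model described next. The $\Theta(\log t)$ bound extends to polynomially small error rates and no further. At a constant error rate, listening gives no asymptotic advantage. In that case the trade-off between $f$ and $g$ also disappears for all $g$ from a large constant up to roughly $\log^2t/\log\log t$.

**Additional model details.** Fix a *noise level* $\epsilon\in[0,1/2]$. Slot $i$ proceeds as follows.

1. The adversary, Eve, injects nodes, decides whether to jam, and picks $\epsilon_i\in[0,\epsilon]$.
2. Each present node sends or listens.
3. If the slot is a success, the sender leaves and every listener hears $1$. Otherwise the senders learn that they failed, and each listener independently hears $1$ with probability $\epsilon_i$ and $0$ with the remaining probability.

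Nodes receive no other information. In particular, they have no global clock and do not read message contents. A node's *local history* lists, for each slot since its arrival, whether it heard $0$, heard $1$, or sent and failed. An algorithm is any map from local histories to sending probabilities. This includes correlated schedules such as the backoff subroutine of [4], which are described by their conditional sending probabilities.

Eve knows the algorithm and all local histories, but not the nodes' coins for the current slot. This is the adaptive adversary of Jiang and Zheng [6], extended to noisy feedback. She is stronger than the adversary of [4], who sees only which slots succeeded.

**Statement of results.** Let $n_t$, $d_t$, and $a_t$ be the numbers of arrivals, jammed slots, and active slots in the first $t$ slots. Logarithms are natural. We use the performance measure of [4].

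**Definition 1.1 ($(f,g)$-throughput).** Let $f\ge1$ and $g\ge2$ be non-decreasing functions. An algorithm achieves *$(f,g)$-throughput at noise level $\epsilon$* if, for every strategy of Eve and all integers $t,n\ge1$,
$$\Pr\big[\,n_t\ge n\ \text{ and }\ a_t>n_tf(t)+d_tg(t)\,\big]\le 1/n .$$

Informally, $1/f$ is the throughput and $1/g$ is the tolerable fraction of jamming. For $t\ge3$ define
$$\kappa_\epsilon(t)=\min\Big\{\log t,\ \log\frac{\log t}{\epsilon}\Big\},\qquad F_\epsilon(t)=\frac{\log^2t}{\kappa_\epsilon(t)},$$
with $\kappa_0(t)=\log t$. Put $F_\epsilon(1)=F_\epsilon(2)=F_\epsilon(3)$. The function $F_\epsilon$ is non-decreasing and at least $1$.

**Theorem 1.2 (Algorithmic Result).** There are an absolute constant $C$ and a single algorithm that, for every $\epsilon\in[0,1/2]$, achieves $(CF_\epsilon,C)$-throughput at noise level $\epsilon$.

In the next two theorems, $c_0>0$ and $t_0$ are absolute constants, and the algorithm may depend on $\epsilon$.

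**Theorem 1.3 (Impossibility Result).** If an algorithm achieves $(f,g)$-throughput at noise level $\epsilon$, then for every $t\ge t_0$,
$$f(t)\ \ge\ \frac{c_0\log^2t}{\log^2g(t)\cdot\min\big\{\log t,\ \log\frac{g(t)\log t}{\epsilon}\big\}} .$$

**Theorem 1.4 (Collapse of the Jamming Trade-off).** If an algorithm achieves $(f,g)$-throughput at noise level $\epsilon$, then $f(t)\ge c_0F_\epsilon(t)$ for every $t\ge t_0$ with $g(t)\le\epsilon F_\epsilon(t)$.

For any constant $g\ge C$, Theorems 1.2 and 1.3 show that the optimal $f$ is $\Theta(F_\epsilon)$. The constants do not depend on $\epsilon$, so we may compare $\epsilon$ with the horizon $t$.

| Noise level | Optimal $f(t)$ for constant $g\ge C$ |
|---|---|
| $\epsilon\le t^{-\Omega(1)}$ | $\Theta(\log t)$ |
| $\epsilon=\exp(-\log^{b}t)$, $0<b<1$ | $\Theta(\log^{2-b}t)$ |
| $\epsilon\ge1/\mathrm{polylog}\,t$ | $\Theta(\log^2t/\log\log t)$ |

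The first row agrees with [4], so Eve's additional knowledge costs nothing in the absence of noise. To illustrate Theorem 1.4, take $g(t)=\Theta(\log t)$. In the model of [4] the optimal $f$ is $\Theta(\log t/(\log\log t)^2)$. In ours it is $\Theta(\log^2t/\log\log t)$ for every fixed $\epsilon>0$. Finally, [4] obtains constant $f$ when $\log g(t)=\Theta(\sqrt{\log t})$. For fixed $\epsilon>0$, Theorem 1.3 shows that constant $f$ requires $\log g(t)=\Omega(\log^{2/3}t)$.

*Remark.* Our bounds are not known to match when $g$ is unbounded and exceeds $\epsilon F_\epsilon$, and they give no nontrivial lower bound without jamming. The lower bounds use both Eve's knowledge of local histories and her ability to switch false alarms off in a slot. We do not settle the case in which every $\epsilon_i$ equals one known value.

**Related work.** The closest results are [1, 4, 6], all of which assume exact feedback. Synchronizing on a success comes from [1]. Jiang and Zheng [6] serve $n$ nodes in $O(n\log n+d)$ active slots with $d$ jammed slots and few transmissions. They use the sending probabilities $1/x$ and $\Theta(\log x/x)$ on two simulated channels. We use the same two rates, and the case $\epsilon=0$ of Theorem 1.2 is essentially their time bound. Our Lemma 4.1 and the use of uniformly random arrival times follow [4], which builds on the lower bound of [1].

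In *acknowledgment-based* protocols, listeners hear nothing. For this model without jamming, De Marco, Kowalski, and Stachowiak [5] obtained latency $O(n\log^2n/\log\log n)$. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk [3] recently showed that this is optimal among memoryless acknowledgment-based protocols, against an oblivious adversary. We borrow two ideas from [3]. The first is to hold the contention near $\log\log n$ instead of $\log n$. The second is to bootstrap: frequent sending makes the channel easier to block, which forces still more sending. Our new difficulty is that nodes hear every true success and may react to it in any way.

Feedback errors have been studied for tree and stack algorithms, with stochastic arrivals and collision feedback [7, 9]. An adversary who can only remove random noise is in the spirit of semi-random models [2]. Our decoupling argument combines Marton's transportation inequality [8] with a standard entropy bound for random subsets of coordinates.

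**Paper outline.** Section 2 describes the algorithm. Section 3 analyzes it and proves Theorem 1.2. Section 4 proves Theorems 1.3 and 1.4.

## 2 The Algorithm

**Algorithm framework.** The *age* of a node is $1$ in its arrival slot and increases by one per slot. The *contention* of a slot is the sum of the sending probabilities in it. A node that may be alone and jammed should send with probability about $\log x/x$ at age $x$. It then sends about $\log^2t$ times in $t$ slots, so arrivals at rate $1/f$ can create contention about $\log^2t/f$. The gentler rate $1/x$ creates only constant average contention when $f\ge\log t$. Nodes should therefore use both rates, in different slots on which they agree.

**Achieving noise resistance.** In [1, 4, 6], a new node learns the roles of the slots from its first few successes. A false alarm at that stage can mislead it. We instead let every reported success reset the node's view of which slots are which. An error then lasts only until the next true success. After a true success, most nodes stay in agreement for up to about $1/\epsilon$ slots. This is long enough if the contention is below a small multiple of $\log(1/\epsilon)$, since another true success then arrives in time.

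### 2.1 Algorithm Description

Let $c=4096$, and define
$$\alpha(x)=\min\Big\{\frac12,\ \frac{c\log(ex)}{x}\Big\},\qquad \beta(x)=\frac1{2x}.$$

> A node of age $x$ is **soft** in slot $i$ if it has heard a $1$ and the most recent slot $j$ in which it did so has $i-j$ even. Otherwise it is **loud**. A soft node sends with probability $\beta(x)$, and a loud node sends with probability $\alpha(x)$.

The function $\alpha$ is non-increasing, and it satisfies $\alpha(x+1)\ge\alpha(x)/2$ and $\alpha(x)\ge\beta(x)$. Each soft slot of a node directly follows one of its loud slots. Hence a node is loud in at least half of any initial part of its life.

## 3 Algorithm Analysis

### 3.1 Tools and Additional Notation

We use the following standard concentration bound.

**Lemma 3.1.** Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. For $y>0$, each of the events
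$$\sum X_i\ge2\sum\mu_i+y\qquad\text{and}\qquad\sum\mu_i\ge2\sum X_i+2y$$
has probability at most $e^{-y}$.

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum X_i-2\sum\mu_i)$ and $\exp(\frac12\sum\mu_i-\sum X_i)$ have expectation at most $1$. Apply Markov's inequality. ∎

A slot of contention $P$ succeeds with probability at most $Pe^{1-P}$. If it is unjammed and all sending probabilities are at most $1/2$, then a node that sends with probability $p$ succeeds with probability at least $p4^{-P}$. These bounds follow from $1-p\le e^{-p}$, and from $1-p\ge4^{-p}$ on $[0,1/2]$.

Let $T$ exceed a sufficiently large absolute constant $T_0$. Put
$$L=\log T,\qquad\kappa=\kappa_\epsilon(T),\qquad\delta=10^{-6}/c,\qquad n=\lfloor\delta T\kappa/L^2\rfloor,\qquad w=\lfloor e^{\kappa/4}\rfloor .$$
Note that $n\le\delta T/L$. In Lemmas 3.2–3.4 we consider slots $1,\dots,T$, and assume that Eve injects at most $n$ nodes and jams at most $\delta T$ slots.

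Let $P_i$ be the contention of slot $i$. Let $s_i$ be the distance from $i$ back to the last true success before $i$, with $s_i=i$ if there is none. We define four sums over nodes present in slot $i$, writing $x$ for a node's current age.

- $A_i$ is the sum of $\alpha(x)$ over all these nodes.
- $B_i$ is the sum of $\beta(x)$ over all these nodes.
- $N_i$ is the sum of $\alpha(x)$ over nodes with $x\le s_i$, that is, nodes that arrived after the last success.
- $E_i$ is the sum of $\alpha(x)$ over nodes that heard a wrong bit in one of the previous $w$ slots.

All these quantities are determined before the nodes toss their coins in slot $i$. We have
$$\frac{A_i}{4cL}\le B_i\le P_i\le A_i. \tag{1}$$
If $s_i$ is even and at most $w$, then every node counted in neither $N_i$ nor $E_i$ is soft. In that case
$$P_i\le B_i+N_i+E_i. \tag{2}$$

Call slot $i$ *spoiled* if at least one of the following holds:

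1. it is jammed;
2. $A_i>\kappa/100$;
3. $B_i>1$;
4. $N_i>\log(es_i)/10$;
5. $\kappa>10\log L$ and $E_i>1$.

Call slot $i$ *clear* if it is unjammed and $A_i\le1$.

### 3.2 Most Slots Are Clear

**Lemma 3.2.** With probability at least $1-T^{-5}$, at most $500c\delta T$ slots are spoiled.

*Proof.* Summing over the ages of each node gives
$$\sum_iA_i\le nc(1+L)^2\le4c\delta\kappa T,\qquad\sum_iB_i\le nL\le\delta T.$$
A node counted in $N_i$ has $x\le s_i$, so it contributes at most $c/x$ to $N_i/\log(es_i)$. Hence
$$\sum_i\frac{N_i}{\log(es_i)}\le nc(1+L)\le2c\delta T.$$
Conditions 1–4 therefore hold in at most $(2+420c)\delta T$ slots.

For condition 5, assume $\kappa>10\log L$. Then $\epsilon\le Le^{-\kappa}\le e^{-0.9\kappa}$. Let $X_j$ be the minimum of $1$ and the sum of $\alpha(x)$ over the nodes that hear a wrong bit in slot $j$. Its conditional expectation is at most $\epsilon A_j$. By Lemma 3.1, with probability at least $1-T^{-5}$,
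$$\sum_jX_j\le8c\delta\epsilon\kappa T+5L.$$
Since $\alpha$ is non-increasing, $\min\{1,E_i\}\le\sum_{i-w\le j<i}X_j$. So the number of slots with $E_i>1$ is at most
$$w\sum_jX_j\le8c\delta T\kappa e^{-0.65\kappa}+5LT^{1/4}\le9c\delta T.\qquad∎$$

The next lemma uses the fact that there can be at most $n$ successes. An unspoiled slot with even $s_i$ and substantial $A_i$ has a good chance of success, so there cannot be many such slots.

**Lemma 3.3.** With probability at least $1-3T^{-5}$, all but at most $T/100$ slots are clear.

*Proof.* Call slot $i$ *promising* if it is not spoiled, $s_i$ is even, and $A_i\ge1/2$. In a promising slot,
$$P_i\le3+\tfrac1{10}\log\max\{s_i,L\}.$$
To see this, consider three cases. If $\kappa\le10\log L$, then $P_i\le\kappa/100\le(\log L)/10$. If $s_i>w$, then $\kappa<4\log s_i$, so $P_i\le(\log s_i)/25$. In the remaining case, (2) gives $P_i\le2+\log(es_i)/10$.

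By (1), we also have $P_i\ge1/(8cL)$. Treating $P_i\le1$ and $P_i>1$ separately, we find that a promising slot succeeds with conditional probability at least
$$P_i4^{-P_i}\ge\frac1{64c}\min\{L^{-1},\,s_i^{-1/4}\}. \tag{3}$$

We first count promising slots with $s_i\le L^4$. Each succeeds with probability at least $1/(64cL)$, and there are at most $n$ successes. By Lemma 3.1, with probability at least $1-T^{-5}$ their number is at most $64cL(2n+10L)\le130c\delta T$.

To count the others, cut $[1,T]$ into pieces just after each success. Every slot with $s_i>L^4$ lies in a piece of length greater than $L^4$. Suppose a fixed interval of length $s>L^4$ is a piece and has more than $2\delta s$ promising slots. Its first $s-1$ slots then contain no success, although by (3) their conditional success probabilities sum to at least
$$\frac{\delta s\cdot s^{-1/4}}{64c}\ge\frac{\delta L^3}{64c}.$$
By Lemma 3.1, this has probability at most $\exp(-\delta L^3/(128c))\le T^{-7}$. Take a union bound over at most $T^2$ intervals. With probability at least $1-T^{-5}$, the long pieces contain at most $2\delta T$ promising slots in total.

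Thus, with probability at least $1-3T^{-5}$, at most $700c\delta T$ slots are spoiled or promising. Now suppose that $i<T$ is not a success and $A_i>1$. Then $s_{i+1}=s_i+1$ and $A_{i+1}>1/2$, so one of $i$ and $i+1$ is spoiled or promising. Counting successes, the last slot, and jammed slots separately, the number of slots that are not clear is at most
$$1400c\delta T+n+1+\delta T\le T/100.\qquad∎$$

### 3.3 Proof of the Algorithmic Result

It remains to show that nodes do not survive many clear slots.

**Lemma 3.4.** The probability that all of the slots $1,\dots,T$ are active is at most $T^{-3}$.

*Proof.* Let $I_u\subseteq[1,T]$ be the interval in which node $u$ is present. A *chance* for $u$ is a clear slot of $I_u$ in which $u$ is loud. In a chance at age $x$, node $u$ succeeds with probability at least $\alpha(x)/4$.

Fix a constant $j_0\ge4$ with $\alpha(2^{j_0})<1/2$. For $j\ge j_0$, call $u$ *$j$-unlucky* if $2^j\le|I_u|<2^{j+1}$ and $u$ has at least $|I_u|/8$ chances. Such a node fails in its first $2^{j-4}$ chances, all at ages below $2^{j+1}$. Given any history up to its arrival, this has probability at most
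$$\exp\big(-2^{j-4}\alpha(2^{j+1})/4\big)\le2^{-cj/128}=2^{-32j}.$$

Number the nodes in order of arrival, and let $m_j=\lceil\delta T4^{-j}\rceil$. Among nodes with disjoint intervals, each leaves before the next arrives, so the above conditional bounds multiply. The probability that some $m_j$ nodes are all $j$-unlucky and have disjoint intervals is therefore at most
$$\binom n{m_j}2^{-32jm_j}\le\big(e\,4^j\,2^{-32j}\big)^{m_j}\le2^{-28jm_j}\le T^{-7}.$$
The last step holds because either $j\ge\frac14\log_2T$ or $m_j\ge\delta\sqrt T$. So, with probability at least $1-T^{-3}$, no such family exists for any $j$ and the conclusion of Lemma 3.3 holds. Assume both.

Suppose all $T$ slots are active. Take a minimal cover of $[1,T]$ by intervals $I_u$, ordered by left endpoint. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two families has total length $S\ge T/2$. Its nodes are loud at least half of the time, so together they have at least $S/2-T/100$ chances.

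We now bound the same number from above. Intervals shorter than $2^{j_0}$ contribute at most $n2^{j_0}\le\delta T$. Unlucky nodes contribute at most $\sum_{j\ge j_0}(m_j-1)2^{j+1}\le2\delta T$. The remaining nodes contribute at most $S/8$. Hence $3S/8\le T/100+3\delta T$, contradicting $S\ge T/2$. ∎

*Proof of Theorem 1.2.* Let $C=\max\{1/\delta,T_0\}$, and fix Eve's strategy and integers $t,n'\ge1$. Suppose $n_t\ge n'$ and
$$a_t=T>C\big(n_tF_\epsilon(t)+d_t\big).$$
Then $T>Cn'$. Since $T\le t$, also $n_t\le\delta T/F_\epsilon(T)$ and $d_t\le\delta T$.

For each fixed $T$, modify Eve as follows. She skips the inactive slots among the first $t$, simulating them privately. She stops injecting and jamming as soon as either of these two budgets would be exceeded. Nodes have no global clock, so skipping inactive slots does not affect them. On the event above, the first $T$ slots of the modified execution are all active. By Lemma 3.4, the total failure probability is at most $\sum_{T>Cn'}T^{-3}\le1/n'$. ∎

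*Remark.* The noise model was used only to bound the conditional expectation of $X_j$ in Lemma 3.2. The theorem therefore also tolerates missed successes and errors correlated across nodes, provided that each bit is wrong with conditional probability at most $\epsilon$. When $\kappa\le10\log L$, no assumption on the feedback was used. Running the proof with $\epsilon=1/2$ and all-zero feedback shows that the algorithm that is always loud, and never listens, achieves $f(t)=O(\log^2t/\log\log t)$ with constant $g$.

## 4 Impossibility Results

As in [4], we show that a lone node must send often, and then turn this against a crowd. In [4] the crowd is dense enough that no success occurs, so its nodes remain independent. A better bound needs a thinner crowd, in which successes do occur and are heard by everyone. The main task is to show that Eve can keep the nodes from coordinating on these successes.

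Fix an algorithm with $(f,g)$-throughput at noise level $\epsilon$, and let $t$ exceed a sufficiently large absolute constant. In this section we write $L=\log t$, $f=f(t)$, and $g=g(t)$. We may assume $f\le L^2$ and $g\le t^{1/100}$, since otherwise both theorems are immediate. By monotonicity, if $T\le t$ and Eve injects exactly $n$ nodes in the first $T$ slots, then
$$\Pr[a_T>nf+d_Tg]\le1/n. \tag{4}$$

An *isolated node* runs the algorithm in an artificial environment. All its transmissions fail, and whenever it listens it hears a fresh Bernoulli($\epsilon$) bit. Let $W(a,b]$ be its number of transmissions at ages in $(a,b]$. For positive integers $h$ and $\tau$, call the algorithm *$(h,\tau)$-persistent* if
$$\Pr\big[W(0,\tau]\ge h\big]\ge1/2 .$$

We will twice use the following *random marking* of $GM$ ordered items, where $G\ge2$. Mark the first $M$ items, and a uniformly random set of $M$ of the others. Any given $q\le M/2$ of the other items are then all marked with probability at least $(2G)^{-q}$.

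**Lone nodes must keep sending.** The first lemma adapts the argument of [4] to an isolated node.

**Lemma 4.1.** The algorithm is $(h,\tau)$-persistent for some $h,\tau$ with
$$\frac{L^2}{1800\log^2g}\le h\le L^2\qquad\text{and}\qquad t^{1/4}\le\tau\le t^{1/2}.$$

*Proof.* Let $G=\lceil8g\rceil$ and $q=L/(10\log(2G))$, so that $(2G)^{-q}=t^{-1/10}$. Consider $T=GM\le t$ for an integer $M\ge t^{1/4}$, and let $n=\lfloor T/(2f)\rfloor\ge t^{1/5}$.

Eve injects one node in slot $1$ and $n-1$ nodes in slot $T$. She always sets $\epsilon_i=\epsilon$, and she jams the slots of a random marking of $[1,T]$. Thus $nf+d_Tg\le3T/4$. If all transmissions of the first node are jammed, then $a_T=T$. By (4),
$$t^{-1/10}\Pr\big[W(T/G,T]\le q\big]\le1/n .$$
Hence $W(T/G,T]>q$ with probability at least $1-t^{-1/10}$.

Apply this to $T_j=\lceil t^{1/4}\rceil G^j$ for $1\le j\le J=\lceil L/(5\log(2G))\rceil$. We have $T_J\le2Gt^{9/20}\le t^{1/2}$. By a union bound, with probability at least $1/2$,
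$$W(0,T_J]\ge Jq\ge\frac{L^2}{50\log^2(2G)}.$$
Let $h$ be the ceiling of the last expression and let $\tau=T_J$. The stated bound on $h$ follows from $2G\le g^6$. ∎

Independent isolated nodes congest the channel, as the next lemma records.

**Lemma 4.2.** Suppose the algorithm is $(h,\tau)$-persistent, and let $k>0$. Start $m\ge8k\ell/h$ independent isolated nodes at independent uniform slots of $[1,\ell]$. For each $i\in(\tau,\ell]$, with probability at least $1-e^{-k/2}$, at least $2k$ of them make one of their first $h$ transmissions in slot $i$.

*Proof.* Each node does so with probability $\mathbb E[\min\{h,W(0,i]\}]/\ell\ge h/(2\ell)$. The count is binomial with mean at least $4k$, so a Chernoff bound applies. ∎

**Masking and blockades.** Assume $\epsilon>0$. Suppose that, after Eve's injections and her jamming decision, a slot has conditional success probability $r\le\epsilon$. She can compute $r$ from the local histories. She *masks* the slot by setting
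$$\epsilon_i=0\ \text{ with probability }\ \frac{r(1-\epsilon)}{\epsilon(1-r)},\qquad\text{and }\ \epsilon_i=\epsilon\ \text{ otherwise}.$$
The *type* $\Gamma_i$ of the slot is $1$ if it succeeds, $0$ if it fails and $\epsilon_i=0$, and $*$ otherwise. Conditionally on the past,
$$\Pr[\Gamma_i=1]=\epsilon\cdot\frac r\epsilon,\qquad\Pr[\Gamma_i=0]=(1-\epsilon)\cdot\frac r\epsilon. \tag{5}$$
In other words, with probability $r/\epsilon$ all listeners hear one common Bernoulli($\epsilon$) bit, and otherwise they hear independent Bernoulli($\epsilon$) bits.

Put
$$k=100\log(gL/\epsilon),\qquad\theta=e^{-k/2}/\epsilon\le(gL/\epsilon)^{-49}.$$
For an $(h,\tau)$-persistent algorithm, a *blockade* of length $\ell\ge\tau$ is the following strategy for $\ell$ consecutive slots.

> Eve injects $m=\lceil8k\ell/h\rceil$ nodes at independent uniform slots. She jams every slot whose contention is below $k$, and she masks every slot.

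Every slot then has success probability at most $ke^{1-k}\le e^{-k/2}=\epsilon\theta$, so masking is possible. Since $h\le\tau\le\ell$, we have $m\le9k\ell/h$. The key lemma says that a blockade needs little jamming.

**Lemma 4.3.** Suppose $\epsilon>0$, the algorithm is $(h,\tau)$-persistent with $h\le L^2$, and $100g\tau\le\ell\le t$. Then a blockade of length $\ell$ jams at most $\ell/(50g)$ slots in expectation. This holds whichever nodes are present at its start, and whatever their local histories are.

The proof couples the injected nodes with independent isolated nodes so that almost all of them send in the same slots. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy.

**Theorem 4.4 (Marton [8]).** Let $\mu$ be a product distribution on a product of $m$ finite sets, and let $\nu$ be any distribution on that space. There is a coupling of $\nu$ and $\mu$ in which the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(\nu\|\mu)/2}$.

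*Proof of Lemma 4.3.* Number the slots of the blockade $1,\dots,\ell$, and let $\Gamma=(\Gamma_1,\dots,\Gamma_\ell)$. Realize the randomness of the $u$-th injected node by a *seed* $\xi_u$ with three independent parts:

- its arrival slot;
- a table giving its action for each local history of length less than $\ell$, with entries drawn independently according to the algorithm;
- $\ell$ independent Bernoulli($\epsilon$) bits, of which it hears the $i$-th if it listens in slot $i$ and $\Gamma_i=*$.

The seeds are independent and have a common distribution $\mu$ on a finite set.

For a seed $z$ and a sequence $\gamma\in\{0,1,*\}^\ell$, simulate a node with seed $z$ as follows. Every transmission fails. When the node listens in slot $i$, it hears $\gamma_i$ if $\gamma_i\ne*$, and its own $i$-th bit otherwise. Let $S(z,\gamma)\subseteq[1,\ell]$ be the set of slots of its first $h$ transmissions, or of all of them if there are fewer. In the real execution, node $u$ either succeeds during the blockade or sends in every slot of $S_u=S(\xi_u,\Gamma)$.

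Averaging (5) over the rest of the history gives functions $\theta_i=\theta_i(\Gamma_{<i})\le\theta$ with
$$\Pr[\Gamma_i=1\mid\Gamma_{<i}]=\epsilon\theta_i,\qquad\Pr[\Gamma_i=0\mid\Gamma_{<i}]=(1-\epsilon)\theta_i. \tag{6}$$

*Step 1: making the seeds independent of the types.* If $p=\Pr[\Gamma_i\ne*]$, then $H(\Gamma_i)\le p\log(2e/p)\le2\sqrt p\le2\sqrt\theta$. Writing $\xi=(\xi_1,\dots,\xi_m)$, we get
$$\mathbb E_\Gamma\,\mathrm{KL}\big(\mathrm{law}(\xi\mid\Gamma)\,\|\,\mu^m\big)=I(\xi;\Gamma)\le H(\Gamma)\le2\ell\sqrt\theta.$$
Apply Theorem 4.4 for each value of $\Gamma$, and then Jensen's inequality. This yields seeds $\xi'\sim\mu^m$, independent of $\Gamma$, with
$$\mathbb E\,\#\{u:\xi_u\ne\xi'_u\}\le\sqrt{m\ell}\;\theta^{1/4}. \tag{7}$$
Put $S'_u=S(\xi'_u,\Gamma)$. Given $\Gamma$, these sets are independent and identically distributed.

*Step 2: removing the influence of the types.* Let $\nu$ be the law of $S(z,*^\ell)$ for $z\sim\mu$. This is the law of the first $h$ transmissions in $[1,\ell]$ of an isolated node with a uniform starting slot.

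**Claim 4.3.1.** Each $S'_u$ has law $\nu$, and $I(S'_u;\Gamma)\le2\theta hL$.

*Proof.* Let $Y_i=\Gamma_i$ if $\Gamma_i\ne*$, and otherwise let $Y_i$ be the $i$-th private bit of $\xi'_u$. Since $\xi'_u$ is independent of $\Gamma$, (6) shows that the pair $(\Gamma,Y)$ can also be generated as follows.

1. Draw $Y_1,\dots,Y_\ell$ as independent Bernoulli($\epsilon$) bits.
2. Independently draw $R\subseteq[1,\ell]$, including each slot independently with probability $\theta$.
3. For $i=1,\dots,\ell$ in order, if $i\in R$, set $\Gamma_i=Y_i$ with probability $\theta_i(\Gamma_{<i})/\theta$. In all other cases set $\Gamma_i=*$.

Indeed, both descriptions give $(\Gamma_i,Y_i)$ the same conditional law given $(\Gamma_{<i},Y_{<i})$.

The set $S'_u$ is determined by $Y$, the arrival slot, and the action table. The last two are independent of $(\Gamma,Y)$, and we take them to be independent of all three steps. As $Y$ consists of independent Bernoulli($\epsilon$) bits, $S'_u$ has law $\nu$.

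The sequence $\Gamma$ is computed from $(R,Y_R)$ and independent coins. Hence $I(S'_u;\Gamma)\le I(S'_u;Y_R\mid R)$. For a fixed set $R$, the chain rule and the independence of the $Y_i$ give
$$I(S'_u;Y_R)=\sum_{i\in R}\Big(H(Y_i)-H\big(Y_i\mid S'_u,Y_{R\cap[1,i)}\big)\Big)\le\sum_{i\in R}I(S'_u;Y_i\mid Y_{<i}).$$
Averaging over $R$, which is independent of $(S'_u,Y)$, we obtain
$$I(S'_u;\Gamma)\le\theta\,I(S'_u;Y)\le\theta H(S'_u)\le\theta h\log(\ell+1)\le2\theta hL.\qquad∎$$

By the claim and conditional independence,
$$\mathbb E_\Gamma\,\mathrm{KL}\big(\mathrm{law}(S'_1,\dots,S'_m\mid\Gamma)\,\|\,\nu^m\big)\le2m\theta hL.$$
A second application of Theorem 4.4 gives independent sets $S''_1,\dots,S''_m$, each of law $\nu$, with
$$\mathbb E\,\#\{u:S'_u\ne S''_u\}\le m\sqrt{\theta hL}. \tag{8}$$

*Step 3: counting jammed slots.* Call an injected node *lost* if it succeeds during the blockade or if $S_u\ne S''_u$. The expected number of successes is at most $\ell\theta$. By (7), (8), $m\le9k\ell$, and $h\le L^2$, the expected number of lost nodes is at most
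$$\ell\theta+\sqrt{m\ell}\,\theta^{1/4}+m\sqrt{\theta hL}\le13kL^2\theta^{1/4}\ell.$$

Call a slot $i>\tau$ *thin* if fewer than $2k$ nodes really send in it. A thin slot either lies in fewer than $2k$ of the sets $S''_u$, or lies in $S''_u$ for some lost node $u$. Lemma 4.2 bounds slots of the first kind, and each lost node accounts for at most $h$ slots of the second kind. So the expected number of thin slots is at most
$$\ell e^{-k/2}+13kL^4\theta^{1/4}\ell\le14kL^4\theta^{1/4}\ell\le1400\,(gL/\epsilon)^{-7}\ell\le\frac\ell{200g}.$$

A jammed slot $i>\tau$ has contention below $k$. By Markov's inequality it is thin with conditional probability at least $1/2$. The expected number of jammed slots is therefore at most $\tau+\ell/(100g)\le\ell/(50g)$. ∎

**Main impossibility result.** A blockade of the whole horizon turns persistence into a lower bound on $f$.

**Lemma 4.5.** If $\epsilon>0$ and the algorithm is $(h,\tau)$-persistent with $h\le L^2$ and $\tau\le t^{3/4}$, then $f\ge h/(18k)$.

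*Proof.* Eve runs a blockade of length $t$, in which every unjammed slot is active. By Lemma 4.3 and Markov's inequality, with probability at least $4/5$ we have $d_t\le t/(10g)$. In that case
$$a_t-gd_t\ge t-(g+1)d_t\ge t/2 .$$
By (4), $a_t-gd_t\le mf$ with probability at least $1/2$. Hence $mf\ge t/2$, and the lemma follows from $m\le9kt/h$. ∎

*Proof of Theorem 1.3.* If $\epsilon>0$ and $\log(gL/\epsilon)\le L$, combine Lemmas 4.1 and 4.5.

Otherwise we must show $f=\Omega(L/\log^2g)$. This is the bound of [4], and we include the short argument. The algorithm also achieves $(f,g)$-throughput at noise level $0$, so take $h,\tau$ from Lemma 4.1 at that level. Eve causes no false alarms, jams the first $\tau$ slots, and injects $m=\lceil32Lt/h\rceil$ nodes at independent uniform slots of $[1,t]$.

Until the first success, these nodes behave as independent isolated nodes. Apply Lemma 4.2 with $4L$ in place of $k$. With probability at least $1-1/t$, every slot after $\tau$ has at least two senders. Then $a_t-gd_t\ge t-(g+1)\tau\ge t/2$. Now (4) gives $f\ge t/(2m)=\Omega(h/L)$, as required. ∎

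**Collapse of the jamming trade-off.** Lemma 4.1 loses a factor $\log^2g$ because Eve can jam only a $1/g$ fraction of a lone node's slots. With noise she can use blockades instead, while the node continues to hear exactly what an isolated node would hear.

Write $F=F_\epsilon(t)$. For the rest of this section assume $g\le\epsilon F$, and assume $f\le F$, since otherwise Theorem 1.4 holds. Then $\epsilon>0$, $g\le L^2$, and $gL/\epsilon\le L^3$. As $\kappa_\epsilon(t)\ge\log L$, we get
$$kF\le300L^2. \tag{9}$$

**Lemma 4.6.** Suppose the algorithm is $(h,\tau)$-persistent with $h\le L^2$ and $\tau\ge t^{1/4}$. Put
$$G=\lceil10^5L^2/h\rceil,\qquad\ell=\lceil100g\rceil\tau,\qquad q=\frac L{10\log(2G)}.$$
If $T=GM\ell\le t$ for an integer $M\ge L^5$, then
$$\Pr\big[\,W(0,T]\le L^2\ \text{ and }\ W(T/G,T]\le q\,\big]\le t^{-1/10}.$$

*Proof.* Let $p$ be the probability in question. Eve injects a node $v$ in slot $1$. She divides $[1,T]$ into $GM$ blocks of length $\ell$ and draws a random marking of the blocks. She computes all contentions and success probabilities *as if $v$ were absent*, and acts as follows.

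- In each marked block she runs a blockade.
- In a slot of an unmarked block, let $r$ be the probability that exactly one node other than $v$ sends. If $r\le\epsilon$, she masks the slot and does not jam. If $r>\epsilon$, she sets $\epsilon_i=0$ and jams with probability $1-\epsilon/r$. We call slots of the latter kind *throttled*.

She injects exactly $n=1+2Mm$ nodes. We have $n\ge\ell/L^2\ge t^{0.24}$. By (9),
$$nF\le\frac{19kT}{Gh}\,F\le\frac T{10}. \tag{10}$$

Let $\mathcal V$ be the event that $v$ does not succeed in the first $T$ slots and sends at most $L^2$ times in them. We bound $\Pr[\mathcal V]$ from both sides.

*Lower bound.* Fix the marking and condition on any past. If $v$ listens, it hears $1$ with probability exactly $\epsilon$. In a masked slot this follows from (5), and in a throttled slot the probability is $(\epsilon/r)\cdot r$. If $v$ sends in a marked block, then either the slot is jammed or the other nodes have contention at least $k$. So $v$ fails with probability at least $1-e^{-k}$.

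Consider a local history of length $T$ with at most $L^2$ transmissions, all in marked blocks. Multiplying conditional probabilities, its probability for $v$ is at least $(1-e^{-k})^{L^2}\ge1/2$ times its probability for an isolated node. The first $M$ blocks cover $[1,T/G]$, and $q\le M/2$. Averaging over the marking therefore gives
$$\Pr[\mathcal V]\ge\tfrac12(2G)^{-q}p=\tfrac12t^{-1/10}p. \tag{11}$$

*Upper bound.* With conditional probability $\epsilon$, a throttled slot is unjammed and has exactly one sender other than $v$. Such a slot is a success unless $v$ sends. On $\mathcal V$ there are thus at most $n+L^2$ such slots. By Lemma 3.1, outside an event of probability $1/t$, the event $\mathcal V$ implies that the number of throttled slots is at most
$$\frac{2(n+L^2)+2L}{\epsilon}\le\frac{3n}\epsilon .$$

For the $j$-th marked block, let $Z_j$ be its number of jammed slots if $v$ does not send in the block, and $0$ otherwise. Until $v$ sends, the other nodes and Eve behave exactly as in a blockade without $v$. So Lemma 4.3 bounds the conditional expectation of $Z_j$, given the history before the block, by $\ell/(50g)$. Apply Lemma 3.1 to the $2M$ variables $Z_j/\ell$. Outside an event of probability $1/t$,
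$$\sum_jZ_j\le\frac T{25g}+L\ell .$$
On $\mathcal V$, the blocks in which $v$ sends contain at most $L^2\ell$ slots.

Suppose $\mathcal V$ holds and neither exceptional event occurs. Using $f\le F$, $g\le\epsilon F\le L^2$, $T\ge L^5\ell$, and (10), we get
$$nf+d_Tg\le nF+3nF+\frac T{25}+2L^4\ell<T=a_T.$$
Hence (4) gives $\Pr[\mathcal V]\le1/n+2/t$. Together with (11) and $n\ge t^{0.24}$, this yields $p\le t^{-1/10}$. ∎

The larger $h$ is, the cheaper blockades are, and the more transmissions Lemma 4.6 forces. Following the bootstrapping idea of [3], we iterate.

*Proof of Theorem 1.4.* Suppose the algorithm is $(h,\tau)$-persistent with $h\le L^2/2$ and $\tau\ge t^{1/4}$. With $G,\ell,q$ as in Lemma 4.6, put
$$J=\lceil2h/q\rceil\le L^2,\qquad T_j=G^j\lceil L^5\rceil\ell\quad(0\le j\le J).$$
If $T_J\le t$, apply Lemma 4.6 to $T_1,\dots,T_J$. With probability at least $1-Jt^{-1/10}\ge1/2$, either $W(0,T_J]>L^2$, or $W(T_{j-1},T_j]>q$ for every $j$. In both cases $W(0,T_J]\ge2h$. So the algorithm is $(2h,T_J)$-persistent.

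To bound the cost of this doubling, write $y=h/L^2$, so that $2G\le4\cdot10^5/y$. There is an absolute constant $C_1\ge1$ with $20y\log^2(4\cdot10^5/y)\le C_1\sqrt y$ for all $y\in(0,1]$. Hence
$$\log\frac{T_J}{\tau}\le10\log L+\frac{20h}{L}\log^2(2G)\le10\log L+C_1\sqrt h .$$

By Lemma 4.1, we may start with $h=1$ and some $\tau\in[t^{1/4},t^{1/2}]$. Double $h$ until it reaches $h^*$, the largest power of two not exceeding $(L/(20C_1))^2$. The total increase in $\log\tau$ is at most
$$O(\log^2L)+\frac{C_1\sqrt{h^*}}{\sqrt2-1}\le\frac L4 .$$
So $\tau\le t^{3/4}$ throughout, and every doubling step is valid. Lemma 4.5 and (9) now give
$$f\ge\frac{h^*}{18k}=\Omega\Big(\frac{L^2}{k}\Big)=\Omega(F).\qquad∎$$

*Remark.* Eve's control over the noise enters through (5). Without masking, true successes would slightly raise the frequency of ones, and a listener might detect, for example, that they favor one parity of slots. Masking removes this bias. What remains is a small fraction of shared bits, and Claim 4.3.1 shows that these have little influence on a schedule of only polylogarithmically many transmissions.
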